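# Level repulsion exponent β = 2 for a spin system weakly coupled to a wide-band bath of logarithmic size, via Dyson Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ quantum spins with an arbitrary Hamiltonian of polynomial norm, for instance a Heisenberg chain in strong random fields. Each spin is weakly coupled, through independent GUE matrices, to a common bath of $d$ levels. The band of the bath is smooth, and wider than the spin energies and the golden-rule rate by a large power of $N$. When $d$ is a sufficiently large power of $N$, we prove that the bulk level statistics, averaged over an exponentially small energy window, converge to the sine process, so that $\beta=2$. The Hamiltonian has $d\,2^N$ levels but only polynomially many random parameters, and each random term acts on the bath and on one spin. We also compute the Edwards-Anderson matrix of the coupling operators for neighbouring eigenstates. Both results follow from a theorem on sums $\sum W_\mu\otimes B_\mu$ with exponentially large coefficients $B_\mu$ satisfying a spectral gap condition.

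## I. Introduction

Since Wigner and Dyson [1], the levels of a chaotic many-body system are expected to repel like the eigenvalues of a random matrix. The distribution of the rescaled spacing should behave as
$$P(s)\propto s^\beta\qquad(s\to0),$$
with $\beta=2$ when there is no time-reversal symmetry.

Dyson's Brownian motion was adapted to Anderson models by Chalker, Lerner and Smith [2], and to spin chains by Serbyn and Moore [3]. For a Hamiltonian $H_0+\sum h_iO_i$ with Gaussian $h_i$, Monthus [4] obtained in this way the heuristic formula $\beta=2q^{EA}_{n,n+1}/q^{EA}_{n,n}$, where $q^{EA}$ is the Edwards-Anderson matrix of the $O_i$. That derivation uses only the few random variables already present in the Hamiltonian. It takes the statistics of the matrix elements as an input.

Rigorous versions of the Dyson approach use much more randomness. They cover Wigner-type matrices [5, 6] and, recently, random regular graphs and weakly disordered Anderson models [7]. In these models there are at least as many random variables as levels. For many-body Hamiltonians with polynomially many parameters, the known estimates on the density of states stop far above the level spacing [8, 9], and a spectral ramp has been proved in an engineered model [10]. For sums $\sum W_\mu\otimes B_\mu$, local laws are known when the $B_\mu$ have bounded size [11]. When they are exponentially large, the known results concern the norm and the support of the spectrum [12, 13].

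Here we reach the level spacing for the random-matrix bath model of [14], with a bath exponentially smaller than the system. That a small chaotic grain can impose its statistics on many localized spins is the premise of the avalanche scenario [15]. To our knowledge, Wigner-Dyson statistics had not been proved for exponentially many levels coupled by polynomially many two-body random terms.

The main new step shows that the Dyson dynamics drives the covariance of its own noise, seen in a shrinking energy window, towards that of the GUE. Several tools are borrowed: resolvent hierarchies along characteristics [16], high-order comparison with Gaussian-divisible ensembles [17], and the polynomial method [13].

Section II states the results and defines the dynamics. Section III estimates matrix elements at a fixed resolution, and Section IV passes from one resolution to the next. Section V starts this induction and Section VI ends it. Two appendices contain a combinatorial bound and a saddle-point estimate.

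## II. Dyson Brownian motion for a system coupled to a small bath

### A. Disordered Hamiltonian and results

On $\mathbb C^d\otimes\mathbb C^{D_S}$, of dimension $D=dD_S$, let
$$H=h\otimes1+1\otimes H_S+\sqrt\gamma\,X,\qquad X=\sum_\mu W_\mu\otimes B_\mu .\tag{1}$$
The $W_\mu$ are independent GUE matrices with entries of variance $1/d$. The other matrices are deterministic and Hermitian. Fix a compactly supported $C^3$ probability density $\rho$, and a compact interval $I$ on which $\rho>0$. The assumptions involve a large integer $n$.

- **(A1)** The eigenvalues $h_x$ of $h$ lie in the support of $\rho$. Their distribution function is within $d^{-1/3}$ of that of $\rho$.
- **(A2)** $\sum B_\mu^2=1$, and $\Phi(Y)=\sum B_\mu YB_\mu$ satisfies $\|\Phi(Y)\|_2\le(1-1/n)\|Y\|_2$ for traceless $Y$. Here $\|\cdot\|_2$ is the Hilbert-Schmidt norm.
- **(A3)** $\log D\le n$, $\ \max(\gamma,\|H_S\|)\le n^{-C_*}$, and $d\ge\gamma^{-C_*}$.

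Let $E_a,\psi_a$ be the eigenvalues and eigenvectors of $H$.

**Theorem 1.** *There is $C_*=C_*(\rho,I)$ with the following property. Take any sequence of models satisfying (A1)–(A3) with $n\to\infty$, and $E_0\in I$. Let $E$ be uniform on $[E_0-D^{-1/5},E_0+D^{-1/5}]$ and independent of $H$. Then the point process $\{D\rho(E_0)(E_a-E)\}$ converges in law to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.*

The limiting spacing law has $P(s)\sim\pi^2s^2/3$, so $\beta=2$.

Write $X=\sum_{\alpha\in\mathcal P}g_\alpha O_\alpha$ with independent standard Gaussians $g_\alpha$ and Hermitian $O_\alpha$. Then $\sum O_\alpha^2=1$, and we may take $|\mathcal P|\le D^2$.

**Theorem 2.** *Under the same assumptions, with probability tending to one, uniformly over all $a\ne a'$ with $E_a\in I$ and $|E_a-E_{a'}|\le n/D$,*
$$\sum_{\mathcal P}|\langle\psi_a|O_\alpha|\psi_{a'}\rangle|^2=\frac{1+o(1)}D,\qquad \frac12\sum_{\mathcal P}\big(\langle\psi_a|O_\alpha|\psi_a\rangle-\langle\psi_{a'}|O_\alpha|\psi_{a'}\rangle\big)^2=\frac{1+o(1)}D .$$

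So the formula of [4] gives the correct exponent here, once the velocity common to neighbouring levels is subtracted from the diagonal elements.

### B. Application to quantum spin chains

For $N$ spins, let the $B_\mu$ be the $3N$ operators $\sigma_i^{x,y,z}/\sqrt{3N}$. Then $\Phi$ multiplies a Pauli string of weight $k$ by $1-4k/3N$, so (A2) holds with $n=N$.

Let $H_S$ be any spin Hamiltonian, in units where $\|H_S\|\le N^{-C_*}$. Take $\gamma=N^{-p}$ with any $p\ge C_*$, and $d=\lceil N^{pC_*}\rceil$. The bath then amounts to $O(\log N)$ qubits, and its own levels may be independent. The golden-rule rate $\gamma$ may be smaller than the spin energies by any power of $N$.

Keeping only the trace part of each $W_\mu$ in Theorem 2 gives, for neighbouring levels,
$$\frac1N\sum_i|\langle\psi_a|\sigma_i^z|\psi_{a'}\rangle|^2\le4d\,2^{-N}.$$

### C. Spectral parameters

Constants $C,c$ depend only on $\rho$ and $I$, and $\tau=D^{-1}\mathrm{tr}$. Let $\rho_d$ be the empirical measure of the $h_x$, and let $m(w)=\int(x-w)^{-1}d\rho_d$. By (A1),
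$$|\hat\rho_d(u)|\le C(1+|u|)^{-3}+C|u|d^{-1/3}.\tag2$$
Hence $m$ and $m'$ are bounded for $|\mathrm{Im}\,w|\ge c\gamma$.

Fix $E$ in a small neighbourhood of $I$. By contraction, $w-\gamma m(w)=E$ has a solution $w_E$ with $\mathrm{Im}\,m(w_E)=\pi\rho(E)+o(1)$ and bounded $\partial_Ew_E$.

A *label* $\lambda=(\pm,\zeta)$ stands for $w=w_E+i\zeta$ or $w=\bar w_E-i\zeta$. For $0\le t<\gamma$ and $1\le b\le2$, put
$$z_t(\lambda)=w-tm(w),\qquad \eta_t=\tfrac1{10}(\gamma-t)\min_I\rho,$$
$$\Omega_t^b=\{\zeta:\ |\arg(\zeta+b\eta_t)|\le b/4,\ \mathrm{Re}\,\zeta\le bD\}.$$
Since $z_t(+,\zeta)=E+(\gamma-t)m(w_E)+i\zeta(1+O(\gamma))$, on these triangles
$$|\mathrm{Im}\,z_t|\ge\eta_t+c|\zeta|,\qquad|z_t-E|\le C(\eta_t+|\zeta|).\tag3$$

### D. Loops and networks

A *state* is a Hermitian matrix $H$ together with a time $t$. Write $\eta=\eta_t$ and $\mathcal N=D\eta$. Put $G_\lambda=(H-z_t(\lambda))^{-1}$ and $G_\pm=G_{(\pm,0)}$.

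Expand the GUE of size $D$ as $\sum_{\alpha\in\mathcal G}g_\alpha O_\alpha$, so that
$$\sum_{\mathcal G}O_\alpha YO_\alpha=\tau(Y),\qquad\sum_{\mathcal G}\tau(O_\alpha Y)O_\alpha=D^{-2}Y.\tag4$$
The signed sum $\sum^\pm=\sum_{\mathcal P}-\sum_{\mathcal G}$ compares the true noise with the GUE. We remove the common velocity of the levels by setting
$$O^\circ_\alpha=O_\alpha-\tau(\varrho O_\alpha),\qquad\varrho=\mathrm{Im}\,G_+/\tau(\mathrm{Im}\,G_+).$$
By (4),
$$\sum_{\mathcal G}O^\circ_\alpha\otimes O^\circ_\alpha=\sum_{\mathcal G}O_\alpha\otimes O_\alpha+D^{-2}\big(\tau(\varrho^2)1\otimes1-\varrho\otimes1-1\otimes\varrho\big).\tag5$$

An *edge* is a nonempty product of resolvents. A *loop* with $k\ge1$ *letters* $Z_i$ and edges $\mathsf G_i$ is
$$\eta^{\ell-k/2-1}\,\tau(\mathsf G_1Z_1\cdots\mathsf G_kZ_k),\tag6$$
where the *degree* $\ell$ counts the resolvents. For $k=1$, the edge must have degree at least two or be $\mathrm{Im}\,G_+$. In the second case we speak of a *$y$-loop*. A loop is *pure* if it is a $y$-loop, or if within each edge all labels have the same sign.

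The *empty loops* are $\Xi_\lambda=\tau(G_\lambda)-m(w)$, and $\eta^{\ell-1}\tau(G_{\lambda_1}\cdots G_{\lambda_\ell})$ with $\ell\ge2$ and equal signs.

A *network of order $\omega$* is a product of loops with $2\omega$ letters $O^\circ_\alpha$. The letters are paired by *chords*, and the common index of each chord is summed with $\sum^\pm$. We write $\ell$ for the total degree and $r$ for the number of one-letter loops.

A network is *simple* if its one-letter loops have two resolvents of equal sign and all its other edges are single resolvents. It is *marginal* if it is simple, connected, and consists of one or two two-letter loops. The marginal network of order one is a smoothed Edwards-Anderson matrix minus its GUE value.

Below, $K$ denotes a fixed power of $n$ that may change from line to line.

**Lemma 1.**
*(a) A loop is a combination of pure loops with the same letters and no larger degree, with coefficients of total modulus at most $C$. A trace without letters, normalized as in (6), is likewise a combination of empty loops and constants.*

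*(b) A pure network without $y$-loops, with labels in $\Omega^b_t$, is an integral of simple networks with the same letters and chords and with labels in $\Omega_t^{b+1/n}$. The total weight is at most $K^\ell$. An empty loop is at most $K^\ell(\eta+\sup|\Xi_\lambda|)$, with the supremum over $\Omega_t^{b+1/n}$.*

*Proof.* For opposite signs, $\eta G_\lambda G_{\lambda'}=\frac\eta{z-z'}(G_\lambda-G_{\lambda'})$ and $|z-z'|\ge2\eta$. Iterate this identity. In a one-letter loop, stop at degree two and write
$$G_\lambda-G_{\lambda'}=(z-z_+)G_\lambda G_++2i\,\mathrm{Im}\,G_++(z_--z')G_-G_{\lambda'}.$$
The coefficients are bounded by (3). This proves (a).

For (b), a product of resolvents of equal sign is a divided difference. Apply Cauchy's formula on $\partial\Omega_t^{b+1/n}$, whose points $\zeta$ are at distance at least $(\eta+|\zeta|)/K$ from $\Omega^b_t$. In a one-letter loop, leave one resolvent aside. For empty loops, use also that $m$ is Lipschitz. ∎

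Cauchy's formula also bounds a supremum over $\ell$ labels in $\Omega_t^b$ by $K^\ell$ times a fixed average over labels in $\Omega_t^{b+1/n}$.

### E. Choice of the time steps

Let $M$ be a large constant, and let $c_0$ be the absolute constant of Appendix A. Put
$$R=n^{M'},\quad\delta=R^{-5M},\quad\delta_\infty=R^{-c_0M},\quad\chi=R^{-M/3},\quad\kappa=\delta/R^2,\quad c_1=\frac1{360M},$$
$$\delta_\omega=\min\{\delta_\infty,\ \delta R^{(c_1/8)(\log_n\omega-2)_+}\}.$$
Let $\omega_{\max}$ be the first order at which $\delta_\omega=\delta_\infty$. It is at most a power of $n$ that does not depend on $M'$. We have
$$\delta_\omega=\delta\ \ (\omega\le n^2),\qquad\delta_{n^4\omega}\le R^{c_1/2}\delta_\omega,\qquad\delta_{\omega+1}^{\omega+1}\le R\,\delta_\infty\delta_\omega^\omega.\tag7$$

The constants are chosen in the following order.

1. $M$ is large compared with the constants $C$.
2. The exponents in $K$ may depend on $M$, but not on $M'$.
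3. The integer $M'$ is so large that every $K$ is at most $R^{c_1/100}$.
4. $C_*$ is so large that $\gamma,\|H_S\|\le\kappa^4$ and $d$ exceeds every fixed power of $1/\gamma$ used below.

Define $t_j$ by $\eta_{t_j}=\kappa\gamma R^{-j}$ for $0\le j\le j_*$, where $j_*$ is the last index with $\mathcal N\ge R^M$. Set $t_{j_*+1}=\gamma$ and $s_j=t_{j+1}-t_j$. Using independent Gaussians, the same for every $E$, define
$$H^{(0)}=h\otimes1+1\otimes H_S+\sqrt{t_0}X,\qquad H^{(j+1)}=H^{(j)}+\sqrt{s_j}\sum_{\mathcal P}g^{(j)}_\alpha O^\circ_\alpha ,$$
with letters centred in the state $(H^{(j)},t_j)$. Then $H^{(j_*+1)}=H-x(E)$. Here $H$ has the law (1) and does not depend on $E$, and $x(E)$ is a scalar.

Let $b_j=2-3j/n$. A state at time $t_j$ is *good* if the following hold for all labels in $\Omega_{t_j}^{b_j}$.

- **(G1)** $\|H\|\le D$ and $|\Xi_\lambda|\le(j+1)\chi^{3/2}$.
- **(G2)** Every simple network of order $\omega\le\omega_{\max}$ is at most $R^{-r/4}\delta_\omega^\omega$ in modulus.
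- **(G3)** Every marginal network is at most $(j+1)R^{-2/5}\delta^\omega$ in modulus.

## III. Matrix elements in a good state

### A. Rescaled operators

Let $V=\sum\mathrm{Im}\,G_{(+,\zeta)}$, summed over $\zeta=0,\eta,2\eta,4\eta,\dots\le D$. By (3) and (G1),
$$|G_\lambda|\le C|G_+|\le CV\le Cn|G_+|,\qquad\tau(V)\le Cn,\qquad\eta\,\tau(V^2)\le K.$$
Put $A_\alpha=\sqrt\eta\,V^{1/2}O_\alpha^\circ V^{1/2}$. A loop then equals $\mathcal N^{-1}\mathrm{tr}(U_1A_{\alpha_1}\cdots U_kA_{\alpha_k})$ with $\|U_i\|\le C$.

Let $\mathcal H$ be the space of matrices with inner product $\mathcal N^{-1}\mathrm{tr}(Y^*Z)$. The $y$-loops vanish, and the other one-letter loops have $\|U_1\|_{\mathcal H}\le C$. We write $|V\rangle$ for $V$ viewed as a vector of $\mathbb C^D\otimes\mathbb C^D$.

**Lemma 2.** *Let $T=\sum^\pm A_\alpha\otimes\bar A_\alpha$, and let $U=1$ or $U=V^{-1/2}G_\lambda V^{-1/2}$. Then*
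$$\|T\|+\Big\|\sum\nolimits^\pm A_\alpha UA_\alpha\Big\|\le K\delta.\tag8$$
*For the sum over $\mathcal P$ and for the sum over $\mathcal G$, we have $\sum\|A_\alpha\|_{\mathcal H}^2\le K$ and, in operator norm,*
$$\sum A_\alpha^2=\eta\,\tau(V)V+O(KR^{-M}),\qquad\sum A_\alpha\otimes\bar A_\alpha=\frac\eta D|V\rangle\langle V|+O(KR^{-M}).\tag9$$

*Proof.* The trace of $T^{2n}$ is $\mathcal N^2$ times a sum of $K^n$ simple networks of order $2n$. Since $\mathcal N^{1/n}\le e$, (G2) bounds $\|T\|$. The second operator $Z$ in (8) is treated through $\mathrm{tr}(ZZ^*)^n$.

For uncentred GUE letters, (4) gives the main terms in (9) exactly, and $\sum\|A_\alpha\|_{\mathcal H}^2=\tau(V)^2$. Centring subtracts $\tau(\varrho O_\alpha)\sqrt\eta\,V$, and $\sum_{\mathcal G}\tau(\varrho O_\alpha)^2\le C\eta/\mathcal N^2$. By Cauchy-Schwarz, it changes these sums by $O(K/\mathcal N)$. Finally, (8) and (G2) allow us to pass from $\mathcal G$ to $\mathcal P$. ∎

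The next estimate is of Buchholz type [18]. A *strand* is an ordered product of letters and bounded operators, acting on its own copy of the Hilbert space.

**Lemma 3.** *Take finitely many strands, with Hermitian letters from families satisfying $\|\sum A_\alpha^2\|\le\sigma^2$. Pair some letters arbitrarily, and sum each pair with coefficients of modulus at most one. Regard the other indices as inputs or outputs in $\ell^2$. The norm of the resulting operator is at most $\sigma^{\#\text{letters}}$ times the product of the norms of the other factors.*

*Proof.* Order all letters compatibly with the strands. The first letter of a pair acts by $\psi\mapsto\sum A_\alpha\psi\otimes|\alpha\rangle$. The second acts by $\psi\otimes|\alpha\rangle\mapsto c_\alpha A_\alpha\psi$. Unpaired letters act in one of these two ways. Both maps have norm at most $\sigma$. ∎

In a loop, regard the first and last letters as vectors of $\mathcal H$, and let the others act by left multiplication. The same proof shows that a loop with its internal chords summed has $\ell^2$ norm at most $K^\ell$ in its remaining indices. For an open strand beginning with a letter, the Hilbert-Schmidt norm is at most $K^\ell\sqrt{\mathcal N}$.

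We also use the iterated Cauchy-Schwarz inequality. If every index is shared by two different tensors, their full contraction is at most the product of their $\ell^2$ norms.

### B. Networks of arbitrary order

**Lemma 4.** *Let $F$ be a network of any order, with labels in $\Omega^{b_j-1/n}_{t_j}$. Let $k_3$ count its letters in loops with at least three letters. Then*
$$|F|\le K^\ell\delta_\omega^\omega,\qquad R^{-k_3/6}|F|\le K^\ell(R^{-c_1}\delta_\omega)^\omega.$$

*Proof.* The first bound follows from (G2) and Lemma 1 when $\omega\le\omega_{\max}$, and from Appendix A otherwise. It implies the second when $k_3\ge\omega/60M$.

For the remaining case, let $\mathcal T=\sum^\pm|A_\alpha\rangle\langle A_\alpha|$ act on $\mathcal H$. Its squared Hilbert-Schmidt norm is a sum of $K$ marginal networks of order two. So $\|\mathcal T\|_2\le KR^{-1/5}\delta$.

Remove from $F$ the loops with at least three letters. What remains consists of chains and cycles. In them, each chord acts as $\mathcal T$, each two-letter loop acts as a bounded operator on $\mathcal H$, and each one-letter loop is a bounded vector. A cycle with a single chord is bounded by (G3).

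Thus every chord not touching a removed loop contributes $KR^{-1/5}\delta$. Cauchy-Schwarz gives $|F|\le K^\ell(R^{-1/5}\delta)^{\omega-k_3}$. For $k_3<\omega/60M$, this is at most $K^\ell R^{-\omega/10}\delta^\omega$. ∎

### C. Size of the noise

Let $z_\Lambda=z_t(+,n^3\eta)$ and $\hat G=|H-z_\Lambda|^{-1}$.

**Lemma 5.** *Let $Y$ be a centred Gaussian matrix whose covariance is a convex combination of $\sum_{\mathcal G}O\otimes O$, $\sum_{\mathcal G}O^\circ\otimes O^\circ$ and $\sum_{\mathcal P}O^\circ\otimes O^\circ$. For $s\le C\eta$, the norm of $\hat Y=\sqrt s\,\hat G^{1/2}Y\hat G^{1/2}$ is $o(1)$ in $L^p$, uniformly for $p\le R^{10}$.*

*Proof.* By (9), $\|\mathbb E\hat Y^2\|\le Cn^{-2}+KR^{-M}$. The matrix Khintchine inequality [19] gives $\mathbb E\|\hat Y\|\le C\sqrt{n\|\mathbb E\hat Y^2\|}=o(1)$. The second formula in (9) gives $\mathbb E|\langle u,\hat Yv\rangle|^2\le KR^{-M}$ for unit vectors $u,v$. Gaussian concentration finishes the proof. ∎

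## IV. One step of the Dyson dynamics

Fix a good state $H$ at $t=t_j$, with $j<j_*$. Let $t'=t_{j+1}$, $s=s_j$ and $\eta'=\eta/R$. Let $Y_\theta$ be Gaussian with covariance
$$(1-\theta)\sum_{\mathcal G}O\otimes O+\theta\sum_{\mathcal P}O^\circ\otimes O^\circ.$$
The true step is $\theta=1$.

A *monomial* $F$ is a pure network multiplied by empty loops. It is formed with $z_{t'}$ and $\eta'$, but its letters are centred at time $t$. We assume $\ell\le n^5\omega_{\max}$, and set
$$\varphi(\theta)=\mathbb EF(H+\sqrt sY_\theta),\qquad\mathfrak B=K^\ell R^{-r/2}(R^{-c_1}\delta_\omega)^\omega,\qquad J=R^8.$$

### A. Perturbation theory around the GUE noise

**Lemma 6.** *For labels in $\Omega_{t'}^{b_j-1/n}$ and $k\le J$,*
$$|\varphi^{(k)}(0)|\le\mathfrak B\,(R^C\delta_\infty)^k.$$
*If $\omega\le2$ and $k\ge1$, one factor $\delta_\infty$ can be replaced by $R^{-2M}$. Moreover, $\varphi(0)$ differs from the value of $F$ at time $t$ by $O(R^C\chi^2)$ if $F=\Xi_\lambda$, and by $O(KR^{-1/2}\delta^\omega)$ if $F$ is marginal.*

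*Proof. Insertions.* By Gaussian interpolation and (5), each $\theta$-derivative inserts two letters into resolvents, with a coefficient $O(s/\eta')=O(R)$. The two letters either form a new chord, or are *special letters* $\eta^{1/2}1$ or $\eta^{3/2}\varrho$ and carry a further factor $O(\mathcal N^{-2})$. At time $t$, a special letter can be absorbed into an edge, consistently with (6).

It remains to average the resulting monomials under a GUE Brownian motion $H_u$, $t\le u\le t'$. We use $z_u$ and $\eta_u$ at time $u$.

*Empty loops stay small.* Itô's formula gives
$$dG_\lambda=-G_\lambda\,dH\,G_\lambda+\Xi_\lambda G_\lambda^2\,du.\tag{10}$$
While $|\Xi_\lambda|\le1$, we have $|\tau(G_\lambda^2)|\le C/\eta_u$, and the martingale part of $\Xi_\lambda$ has quadratic variation at most $CR^{-2M}$. By Gronwall's lemma, $|\Xi_\lambda|\le R^C\chi$ throughout, except with probability $e^{-R^M}$. Always $|\Xi_\lambda|\le D$. By Lemma 1, an empty loop of degree $\ell'$ therefore has $L^p$ norm at most $K^{\ell'}R^C\chi$ for $p\le R^{M-1}$. Taking the trace of (10) now proves the claim on $\Xi_\lambda$.

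*The hierarchy.* One part of the drift of a monomial comes from differentiating its normalization $\eta_u^\vartheta$. By (4) and (10), each remaining term is $\eta_u^{-1}$ times the result of one of three moves:

1. a loop splits into two loops that both have letters;
2. one more empty loop is created;
3. two loops, possibly empty, merge, with a factor $(D\eta_u)^{-2}\le\chi^6$.

We apply Lemma 1(a) after each move. A move raises the degree by at most two, and the number of possible moves is at most $C$ times the squared degree. Call moves 2 and 3 *small*.

Iterate Duhamel's formula from $t'$ down to $t$, and stop a branch once it contains $R^9$ small moves. Consider the number of letters minus the number of nonempty loops. It is nonnegative, it drops under move 1, and it rises by at most one under a small move. So a branch with $q$ small moves has $O(\ell+k+q)$ moves in all. The total weight of these branches, apart from the normalization, is at most
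$$R^{Ck}\big(K(\ell+k+q)\big)^{C(\ell+k+q)}\le K^\ell R^{C(k+q)}.$$

A merging destroys at most two empty loops. So the small moves supply a factor $\chi^q$ at time $t$, and a factor $(R^C\chi)^{R^9}$ in a stopped branch. The other factors of a stopped branch are at most $D^{C(\ell+k)}$. Stopped branches are therefore negligible.

*The normalization.* Along a branch it contributes $R^{-\bar\vartheta}$, where $\bar\vartheta$ is a time average of $\vartheta$. By (6), a loop with $k'\ge3$ letters adds at least $k'/6$ to $\vartheta$. A $y$-loop adds $-1/2$, and any other one-letter loop adds at least $1/2$. The remaining loops add nonnegative amounts.

Let $k_3$ refer to the network reached at time $t$. We use three facts.

- Only a merging increases the number of letters in loops with at least three letters, and it does so by at most four.
- A one-letter loop of $F$ keeps a single letter unless an insertion or a merging touches it.
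- A $y$-loop with a centred letter vanishes at time $t$. In a nonzero branch it must therefore be hit by a small move, so there are never more than $2(k+q)$ $y$-loops.

They give $\vartheta\ge k_3/6+r/2-C(k+q)$ at all times. Now apply Lemma 4 at time $t$, use (7) for the added chords, and sum over $q$. This proves the bounds on $\varphi^{(k)}(0)$.

If $F$ is marginal, the branch with no move gives its value at time $t$. Branches with $q\ge1$ give $O(R^C\chi\delta^\omega)$. The other branches end with at least two one-letter loops, and (G2) bounds them by $KR^{-1/2}\delta^\omega$. ∎

### B. From the GUE noise to the true noise

**Lemma 7.** *For labels in $\Omega_{t'}^{b_j-2/n}$,*
$$\Big|\varphi(1)-\sum_{k<J}\varphi^{(k)}(0)/k!\Big|\le D^{C\ell}2^{-R}.$$
*In particular $|\varphi(1)|\le\mathfrak B$, with a larger $K$.*

*Proof.* Add the same $\xi$ to every $\zeta$, with $\xi$ in the triangle
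$$|\arg(\xi+\eta'/n)|\le1/4,\qquad\mathrm{Re}\,\xi\le2n^3\eta.$$
The difference in the statement becomes an analytic function $\Delta(\xi)$. Lemma 6 and the trivial bound on $\varphi(1)$ give $|\Delta|\le D^{C\ell}$.

On the side $\mathrm{Re}\,\xi=2n^3\eta$, all resolvents of $H$ are at most $C\hat G$ in modulus. Expand $F$ in powers of $Y_\theta$ by the resolvent identity, up to total degree $2R^9$. Odd terms have mean zero.

The mean of the term of degree $2k$ is a polynomial in $\theta$ of degree at most $k$. By Lemma 5 it is at most $D^{C\ell}100^{-k}$ on $[0,1]$. By V. Markov's inequality, its coefficients have total modulus at most $6^k$ times this bound. Only the terms with $k\ge J$ contribute to $\Delta$, and they contribute at most $D^{C\ell}2^{-J}$.

The remainder of the expansion has $L^2$ norm at most $D^{C\ell}100^{-R^9}$ for $\theta\in[0,1]$. The density of $Y_\theta$ relative to the GUE is analytic for complex $|\theta|\le D^{-C}$, with $L^2$ norm at most $2$. So the $k$-th Taylor coefficient of the mean of the remainder is at most $D^{C(\ell+k)}100^{-R^9}$. This is negligible for $k<J$.

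Hence $|\Delta|\le D^{C\ell}2^{-J}$ on that side. Comparison with $\mathrm{Re}(\xi+\eta'/n)^{2\pi}$ shows that the side has harmonic measure at least $c(n^4R)^{-2\pi}\ge R^{-7}$ from $\xi=0$. The two-constants theorem gives the claim. ∎

### C. Propagation of goodness

**Proposition 8.** *If $H^{(j)}$ is good and $j<j_*$, then $H^{(j+1)}$ is good with conditional probability at least $1-e^{-2n^3}$.*

*Proof.* Let $p=2n^3$. For a monomial $F$, $|F|^p$ is again a monomial. If $F$ has degree $O(\omega_{\max})$, Lemma 7 and (7) give
$$\|F\|_{L^p}\le K^\ell R^{-r/2}(R^{-c_1/2}\delta_\omega)^\omega.\tag{11}$$

*Increments.* Let $F$ be $\Xi_\lambda$ (so $\omega=0$) or marginal. Its squared Gaussian gradient satisfies
$$s\sum_{\mathcal P}|\partial_{O^\circ_\alpha}F|^2\le s\sum\nolimits^\pm|\partial_{O^\circ_\alpha}F|^2+2s\sum_{\mathcal G}|\partial_{O_\alpha}F|^2+2sD^{-2}\tau(\varrho^2)|\partial_1F|^2.$$
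The first term is $O(R)$ times networks of order $2\omega+1$. The other two are $O(R^{1-2M})$ times monomials of order $2\omega$.

Pisier's inequality [19] states that $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$. With (11), the fluctuation of $F$ is therefore at most $R^{C-M}\delta^\omega$. Its mean is given by Lemmas 6 and 7. So the increment from $t$ to $t'$ has $L^p$ norm at most $R^C\chi^2$ for $\Xi_\lambda$, and at most $KR^{-1/2}\delta^\omega$ for a marginal network.

Cauchy's formula makes all these bounds uniform over $\Omega_{t'}^{b_{j+1}}$. Markov's inequality then gives the bound on $\Xi_\lambda$ in (G1). In that condition, the bound on the norm is used with room to spare: by matrix Gaussian concentration, $H^{(0)}$ and each increment have norm at most $n^2$, except with probability $e^{-cn^4}$. We include $\|H^{(j)}\|\le(j+1)n^2$ in the induction.

*Recentring.* The letters centred at $t'$ are $O^\circ_\alpha-\sqrt{\eta'}\,y_\alpha/\tau(\mathrm{Im}\,G_+)$, where $y_\alpha$ is the $y$-loop at $t'$. On (G1), a simple network in the new letters is a combination, of weight $C^\omega$, of monomials in the old letters. These have the same order and at least as many one-letter loops. Every correction term contains a $y$-loop.

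By (11), recentring changes a marginal network by at most $KR^{-1/2}\delta^\omega$ in $L^p$. Also, the $L^p$ norm of each simple network is below the threshold in (G2) by a factor $K^\omega R^{-c_1\omega/2}$. There are at most $K^\omega$ patterns of order $\omega\le\omega_{\max}$. Markov's inequality and a union bound give (G2) and (G3). ∎

## V. Analysis at the first scale

Here $t=t_0$ and $\eta=\kappa\gamma$. This resolution is far below the relaxation rate $\gamma/n$ guaranteed by (A2).

**Proposition 9.** *$H^{(0)}$ is good with probability at least $1-e^{-2n^3}$.*

Let $F$ be $\eta^{\omega-v}$ times a product of $v$ traces $\tau(GO\cdots GO)$. The edges are single resolvents, and the $\ell=2\omega\le n^5\omega_{\max}$ letters are uncentred and paired by chords. The main task is to prove
$$|\mathbb EF|\le(K\kappa)^\omega.\tag{12}$$

### A. Expansion in $1/d$

We adapt the polynomial method of [13]. For $Q\ge Q_0=\lceil\gamma^{-8}\rceil$, replace each $1/(x-z)$ by the polynomial
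$$\frac{1-\mathrm{Ch}_Q(x/\Lambda_Q)/\mathrm{Ch}_Q(z/\Lambda_Q)}{x-z},\qquad\Lambda_Q=C\sqrt{Q\ell},$$
where $\mathrm{Ch}_Q$ is the Chebyshev polynomial. The Khintchine inequality bounds the $L^{Q\ell}$ norm of $\|H^{(0)}\|$ by $\Lambda_Q/2$. By Lemma 3, $|F|\le S:=(C/\eta^2)^\ell$, and the replacement changes $\mathbb EF$ by at most $S\varepsilon_Q$, where $\varepsilon_Q=\exp(-c\eta\sqrt{Q/\ell})$.

The GUE of size $D$ has the same form as $X$, with $\Phi$ replaced by the normalized trace $\tau_S$ of the system. Wick's theorem therefore gives a sum over ribbon graphs. Their vertices are the $v$ traces. Their links are the $\omega$ *signed chords*, which carry $\Phi-\tau_S$, and the *noise chords*, which carry $t\Phi$. Each face carries one level of $h$, integrated against $\rho_d$. A graph has weight $d^{-j}$, where
$$j=\#\text{links}+v-\#\text{faces}\ge0.$$
So the expectation is a polynomial $P_Q(1/d,\rho_d)$, of degree at most $q=CQ\ell$ in each argument. It depends only on the first $q$ moments of $\rho_d$.

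The bounds above hold equally for any bath of dimension $d'\in[q^4,q^8]$ with levels in the support of $\rho$. We claim that they extend, up to a factor $4$, to every probability measure on that support and every first argument in $[0,q^{-4}]$.

By Carathéodory's theorem, a measure can be replaced by one with $q+1$ atoms. Rounding the weights to multiples of $1/d'$ moves it by $\epsilon\le(q+1)/d'$ in total variation. Apply the Markov brothers' inequality on the two segments issuing from the common part of the two measures. The polynomial changes by at most $4q^2\epsilon\le1/2$ times its supremum. The same inequality fills the gaps between the points $1/d'$, which proves the claim. It also bounds the $j$-th coefficient by $(2q^6)^j$ times the supremum.

Apply this to $P_{Q_0}$, and to $P_{2Q}-P_Q$ for $Q=Q_0,2Q_0,\dots$. The coefficients converge to functions $\nu_j$ that are analytic in the labels, and for $J'\le2\ell$,
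$$\mathbb EF=\sum_{j<J'}\nu_jd^{-j}+O\big(S\,(d^{-J'/2}+\varepsilon_{Q_0}^{1/2})\big).\tag{13}$$
For large $\zeta$, the approximating polynomials converge on a large complex disc. At fixed $j$, the number of graphs grows only exponentially with the number of links. So for large $\zeta$, $\nu_j$ is the absolutely convergent sum over graphs given by the Neumann series.

### B. Summation of the graphs at fixed $j$

*Corners.* Repeatedly delete noise chords with adjacent ends. Summing over the deleted chords replaces each corner of a face of level $h_x$ by $(h_x+Y-w)^{-1}$, where
$$Y=H_S-t\Phi\big(f(Y)-m(w)\big),\qquad f(Y)=\int(x+Y-w)^{-1}d\rho_d(x).$$
For $\mathrm{Im}\,w>0$ we use
$$(x+Y-w)^{-1}=i\int_0^\infty e^{-iu(x+Y-w)}du,\tag{14}$$
and similarly for $\mathrm{Im}\,w<0$. By (2), $f$ is $C$-Lipschitz in operator norm as long as $\|\mathrm{Im}\,Y\|\le|\mathrm{Im}\,w|/2$. Put $\varepsilon=\kappa^4\ge\|H_S\|$. By contraction,
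$$Y=H_S+O(\gamma\varepsilon),\qquad f(Y)=m(w)+O(\varepsilon).$$

*Faces.* For a tensor on several strands of the system, let $\|\cdot\|_\diamond$ be the infimum of the total weights of its representations as combinations of diagrams of Lemma 3, with $\sigma=1$ and with contractions between the letters. By that lemma, a closed diagram with normalized traces is bounded by the product of the $\diamond$-norms of its parts.

By (14) and (2), a face with $k$ corners has norm at most $C^k\gamma^{1-k}$. A face with one corner is now bounded by a signed chord. Since $\Phi-\tau_S$ kills scalars, such a face contributes $O(\varepsilon)$.

A face with two corners lies between two parallel chords and acts as a superoperator $\mathfrak F$. For equal signs, (14) and (2) give $\|t\mathfrak F\|_\diamond\le C\gamma$. For opposite signs, partial fractions in $x$ give
$$t\mathfrak F=\mathfrak F_0+O_\diamond(\varepsilon),\qquad\mathfrak F_0=t\,\big(m(w)-m(w')\big)\,(w-w'-\mathrm{ad}H_S)^{-1}.$$
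The operator $\mathfrak F_0$ is an integral of unitary conjugations. Its total weight is
$$\frac{t|m(w)-m(w')|}{|\mathrm{Im}(w-w')|}\le\frac{2t\,\mathrm{Im}\,m(w_E)+C\gamma(|\zeta|+|\zeta'|)}{2\gamma\,\mathrm{Im}\,m(w_E)+\mathrm{Re}(\zeta+\zeta')}\le1-c\kappa.$$

*Ladders.* A *ladder* is a maximal sequence of chords separated by faces with two corners. We sum over the number of noise chords in each ladder. A ladder without signed chords has norm at most $C\gamma/\kappa$.

Next to a signed chord we may insert $\Pi_0=\mathrm{id}-\tau_S$. Both $\mathfrak F_0$ and $\Phi$ commute with $\Pi_0$. So (A2) gives
$$\|\Pi_0(\mathfrak F_0\Phi)^k\|_\diamond\le\min\{2,\ D^C(1-1/n)^k\}.$$
Replacing $\mathfrak F_0$ by $t\mathfrak F$ adds at most $Ck\varepsilon(1-c\kappa)^k$. The sum over $k$ is at most $Cn^2+C\varepsilon/\kappa^2\le K$.

Hence a ladder with $k\ge1$ signed chords has norm at most $\gamma(K/\gamma)^k$. A component consisting of one closed ladder always contains a signed chord, and has norm at most $(K/\gamma)^k$. All these sums converge uniformly for $|\arg(\zeta+2\eta)|\le1/2$. By analytic continuation they represent $\nu_j$ there.

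*Power counting.* Let $L$ be the number of open ladders, and $f_1$ the number of faces with one corner. All other faces outside the ladders have at least three corners. Euler's relation gives
$$L\le3j+2f_1,\qquad v\le j+f_1.$$
For the second inequality, a component of genus $g$ with $v'$ vertices contributes $2g+2v'-2$ to $j$. This is at least $v'$ unless $g=0$ and $v'=1$. In that case the component has a face with one corner.

Up to the number of noise chords in its ladders, a graph is fixed by choosing one chord in each ladder that has no signed chord. This can be done in at most $(2\omega+2L)^{2L}$ ways. The powers of $\gamma$ multiply to $\gamma^{v-j-\omega}$. Including the prefactor $\eta^{\omega-v}$, we obtain for $j\le2\ell$
$$|\nu_j|\le(K\kappa)^\omega\Big(\frac K{\gamma\kappa^4}\Big)^j\sum_{f_1\ge0}\Big(\frac{K\varepsilon}{\kappa^3}\Big)^{f_1}.$$
Together with (13) for $J'=2\ell$, this proves (12).

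### C. Proof of Proposition 9

The same expansion with $J'=1$ gives
$$\mathbb E\tau(G_\lambda)=\tau_Sf(Y)+O(\varepsilon)=m(w)+O(\varepsilon).$$
As a function of the Gaussians, $\tau(G_\lambda)$ has Lipschitz constant at most $1/(d\eta^2)$. Gaussian concentration and Cauchy's formula give (G1).

Apply (12) to $|F|^p$ with $p=2n^3$. Then use Cauchy's formula and centre the letters, as in Proposition 8. On (G1), the supremum over labels of each simple network has $L^p$ norm at most $(K\delta/R^2)^\omega$. Since $r\le2\omega$, Markov's inequality gives (G2) and (G3). ∎

By Propositions 8 and 9, for each $E$ all the states $H^{(0)},\dots,H^{(j_*)}$ are good with probability at least $1-e^{-n^3}$.

## VI. Analysis at the scale of the level spacing

### A. The last step

Condition on a good $H_*=H^{(j_*)}$. Then $R^M\le\mathcal N\le R^{M+1}$. Let $s=s_{j_*}$. For a smooth compactly supported $\phi\ge0$, define
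$$\mathcal L(H,E)=\frac1n\int_0^n\exp\big(-\mathrm{tr}\,\phi(D\rho(E_0)(H-E)-u)\big)\,du.$$
For $E=E_0+o(1)$, we show that the conditional mean of $\mathcal L(H^{(j_*+1)},E)$ tends to the Laplace functional of the sine process.

Interpolate between the covariances $\sum_{\mathcal P}O^\circ\otimes O^\circ$ and $\sum_{\mathcal G}O^\circ\otimes O^\circ$, and let $H'=H_*+\sqrt sY$. The Helffer-Sjöstrand formula writes $\mathrm{tr}\,\phi$ as an integral of $\tau(G)$. Here $G=(H'-z)^{-1}$, $|z-E|\le Cn/D$ and $|\mathrm{Im}\,z|=y/D$, with a weight $O(y^4)$ on a bounded range of $y$. So it suffices to prove
$$s\,\mathbb E\Big|\sum\nolimits^\pm\tau(G^2O^\circ_\alpha GO^\circ_\alpha)\Big|\le\frac{K\delta\mathcal N^4}{y^3},\qquad s\,\mathbb E\Big|\sum\nolimits^\pm\tau(G^2O_\alpha^\circ)\tau(G'^2O_\alpha^\circ)\Big|\le\frac{K\delta\mathcal N^4}{y^2y'^2},\tag{15}$$
because $K\delta\mathcal N^4\to0$.

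Write $G=V^{1/2}UV^{1/2}$. Define $U_\Lambda$ and $U^0_\Lambda$ in the same way from $(H'-z_\Lambda)^{-1}$ and $(H_*-z_\Lambda)^{-1}$. By Lemma 5, $\|U_\Lambda\|\le C$ outside an event of probability $e^{-R^{10}}$, on which trivial bounds suffice.

Off that event, the resolvent identity gives $\|U_\Lambda-U^0_\Lambda\|_2\le C\sqrt s\,\|V^{1/2}YV^{1/2}\|_2$, which has mean at most $K\sqrt{\mathcal N}$. With $\Delta=z-z_\Lambda=O(K\eta)$,
$$U=U_\Lambda+\Delta\,U_\Lambda VU_\Lambda+\Delta^2\,U_\Lambda V^{1/2}GV^{1/2}U_\Lambda .$$
Therefore
$$\|U\|\le K\mathcal N/y,\qquad\|U-U_\Lambda\|_2\le K\mathcal N^{3/2}/y,\qquad\|UVU\|_1\le KD(\mathcal N/y)^2.$$

The first expression in (15) equals $\frac s{\eta D}\mathrm{tr}\big(UVU\sum^\pm A_\alpha UA_\alpha\big)$. By (8),
$$\Big\|\sum\nolimits^\pm A_\alpha UA_\alpha\Big\|\le K\delta\,(1+\|U-U^0_\Lambda\|_2).$$
The second expression is at most $CD^{-2}\|T\|\,\|UVU\|_1\|U'VU'\|_1$. This proves (15).

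The centred GUE noise differs from the GUE by a scalar shift of standard deviation $O(1/D)$. Because of the average over $u$, this changes the mean of $\mathcal L$ by $O(1/n)$. For the GUE noise, the limit is computed in Appendix B.

### B. Removing the shift: proof of Theorem 1

We have determined the statistics of $H$ near the random energy $\Theta(E)=E+x(E)$. Step $j$ increases the shift $x_j$ by $\sqrt{s_j}\sum_{\mathcal P}g_\alpha^{(j)}\tau(\varrho O_\alpha)$. Since $\sum_{\mathcal P}\tau(\varrho O_\alpha)^2\le1$, we have $\mathbb Ex^2\le\gamma$.

Differentiating in $E$ gives
$$|\partial_E\tau(\varrho O_\alpha)|\le C(1+|x_j'|)\,\frac{|\tau(G_+^2O_\alpha^\circ)|}{\tau(\mathrm{Im}\,G_+)}.$$
So $x'_{j+1}-x'_j$ is conditionally a centred Gaussian. Its variance is always at most $CD(1+|x_j'|)^2$. In a good state, (G2) and (5) improve this to $KR^{-2M}(1+|x_j'|)^2$. Thus $\Theta'(E)=1+o(1)$ except with probability $2e^{-n^3}$, while $\mathbb E\,\Theta'(E)^4\le e^{Cn^2}$.

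Approximate the uniform density of Theorem 1, within $o(1)$ in $L^1$, by a density $\pi$ on the same window with $|\pi'|\le nD^{2/5}$. With probability $1-o(1)$,
$$\int\pi(E)\,\mathcal L(H,E)\,dE=\int_{|E-E_0|\le1/n}\pi(\Theta)\,\mathcal L(H,\Theta)\,\Theta'\,dE,$$
and the right side is always at most one in modulus.

In the expectation, $\Theta'$ may be replaced by $1$. Taking $\phi=0$ then shows that $\int\mathbb E\,\pi(\Theta)\,dE=1+o(1)$.

The last increment of the shift has standard deviation at most $R^MD^{-1/2}$. It can therefore be dropped from $\pi(\Theta)$, which becomes measurable before the last step. Finally $\mathcal L(H,\Theta(E))=\mathcal L(H^{(j_*+1)},E)$, so Section VI.A gives convergence of the Laplace functionals. ∎

### C. The Edwards-Anderson matrix: proof of Theorem 2

Let $\psi$ be an eigenvector of $H^{(j_*+1)}$ with eigenvalue $e$ within $2n/D$ of $E$. Then
$$V^{-1/2}\psi=(e-z_\Lambda)U_\Lambda V^{1/2}\psi$$
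has norm at most $K\sqrt\eta$. By (8), the signed sum of a product of two matrix elements of $O^\circ_\alpha$ between such vectors is at most $K\delta\eta=o(1/D)$.

Centring does not affect the two expressions in Theorem 2. By (4), both equal $1/D$ when summed over $\mathcal G$. This proves the theorem for levels near $\Theta(E)$.

Take a union bound over a grid of values of $E$ with mesh $D^{-3}$. By Section VI.B, $\int\Theta'^2dE\le n$ with probability $1-o(1)$. The image of the grid is then $1/D$-dense in $I$, so all pairs are covered. ∎

## VII. Conclusion

Under (A1)–(A3), a bath of $O(\log N)$ qubits imposes GUE statistics on $N$ spins, whatever their own Hamiltonian. The Dyson approach closes because the statistics of matrix elements, an input in [4], are reproduced from each scale to the next. The smoothed Edwards-Anderson matrix is one of a few marginal quantities, and the other deviations from the GUE covariance contract.

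The result is limited to the unitary class, to a wide band, and to statistics averaged over a window of width $D^{-1/5}$. The exponent $C_*$ is large and has not been optimized. Nothing is proved here about an isolated chain or about the localization transition. The specific form of the Hamiltonian enters essentially only in Section V, so other models can be approached by establishing goodness at a single scale.

## Appendix A: Networks of large order

We prove that in a good state every network with labels in $\Omega_{t_j}^{b_j-1/n}$ satisfies
$$|F|\le K^\ell\epsilon^{c_0\omega},\qquad\epsilon=R^{-M},$$
for an absolute constant $c_0\in(0,1)$.

### 1. Unsigned chords

Suppose a diagram has $\omega'\le n^2$ signed chords, and its other chords are summed over $\mathcal P\cup\mathcal G$. We claim that it is at most $K^\ell\delta^{\omega'}$, provided it has at most $n^2$ chords in all.

Write $\sum_{\mathcal P\cup\mathcal G}=\sum^\pm+2\sum_{\mathcal G}$, and evaluate each sum over $\mathcal G$ by (4) and (5). In the normalization (6), this either splits a loop with coefficient one, or produces terms with coefficient $O(\mathcal N^{-2})$. Every new one-letter loop has degree at least two. Lemma 1, (G1) and (G2) give the claim.

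### 2. Pieces

Write $\mathcal N=\epsilon^{-\varkappa}$, so that $1\le\varkappa\le n$. Let $M_0=10^5$ and $L_0=\lceil M_0^2\varkappa\rceil$.

Cut each loop with more than $2L_0$ letters into *arcs* of $L_0$ to $2L_0$ letters. Each arc begins and ends with a letter, and the bounded operators $U$ at the cuts belong to the contraction. The *pieces* are the arcs and the uncut loops. A loss of $\mathcal N$ per arc totals at most $\epsilon^{-2\omega/M_0^2}$.

A piece with $k$ letters is *heavy* if at least $k/M_0$ of them are paired into a single piece, called its partner. The partner may be the piece itself. Otherwise the piece is *light*.

### 3. Heavy pieces contain at least half of the letters

Colour the pieces red or blue at random. Attach each red heavy piece to its partner if the partner is blue. This groups the pieces into clusters of at most $2L_0(M_0+1)$ letters. For some colouring, at least $\omega/8M_0$ chords are internal to clusters.

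Bound $F$ by the product of the $\ell^2$ norms of the clusters. The squared norm of a cluster is a diagram as in part 1, in which each internal chord occurs twice as a signed chord, multiplied by at most $\mathcal N^2$ per arc. Hence
$$|F|\le K^\ell\epsilon^{\omega/8M_0-2\omega/M_0^2}.$$

### 4. Light pieces contain at least half of the letters

Give the pieces independent uniform times in $[0,1]$. Regard each piece as an operator from the indices it shares with earlier pieces (*inputs*) to those it shares with later pieces (*outputs*). Then $|F|$ is at most $C^\ell$ times the product of the operator norms.

For a heavy piece, use the $\ell^2$ bound that follows Lemma 3. For a light piece $u$ with $k$ letters, use
$$\|u\|^4\le\mathrm{tr}(uu^*uu^*),$$
a box norm in the sense of Gowers [20].

This trace is a product of transfer operators on four copies of the strand. Put $S=\sum_{\mathcal P\cup\mathcal G}A_\alpha\otimes\bar A_\alpha$. An input letter gives $S_{12}S_{34}$, and an output letter gives $S_{14}S_{32}$. A letter paired inside the piece gives the maps of Lemma 3 on each copy.

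Treat the first and last letters as vectors of $\mathcal H$. They contribute at most $K$ for an uncut loop, and $K\mathcal N^4$ for an arc. Every other position has operator norm at most $K$.

Consider a segment of inner positions containing at least $p$ inputs and $p$ outputs. By (9), each factor $S$ acting on copy 1 is $\Pi+O(K\epsilon)$, where $\Pi=2(\eta/D)|V\rangle\langle V|$. Expand these factors.

If no input, or no output, receives $\Pi$, we gain $\epsilon^p$. Otherwise the segment contains both $\Pi_{12}$ and $\Pi_{14}$. Their inner bra and ket join three of the strands between them into one. All the intermediate factors are combinations of chords, since $\Pi$ is twice an uncentred GUE chord. So Lemma 3 bounds this stretch by
$$K^{\text{length}}\,(\eta/D)^2\|V\|_2^2\|V\|^2\le K^{\text{length}}/\mathcal N.$$
In all cases the segment gains $\epsilon^{\min(p,\varkappa)}$.

A light piece has $k>M_0$ letters, and contains $M_0/10$ disjoint inner segments of length $\lceil8k/M_0\rceil$. In each segment, the other pieces can be divided into two families, each receiving at least $2k/M_0$ of its letters.

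With probability $1/3$, the time of $u$ lies in $[1/3,2/3]$. Given this time, with probability at least $1/5$, a sixth of the letters of the first family are inputs. Independently, the same holds for outputs in the second family. So $p\ge k/3M_0$ with probability at least $1/75$. In that case $\min(p,\varkappa)\ge k/4M_0^2$, since $k\le2L_0$.

Sum over segments and light pieces, and take fourth roots. For some ordering,
$$|F|\le K^\ell\epsilon^{\omega/12000M_0-2\omega/M_0^2}.$$
The exponents in parts 3 and 4 are both positive multiples of $\omega$. ∎

## Appendix B: The sine kernel for the GUE noise

Let $H_*$ and $s$ be as in Section VI.A, and let $|E'-E|\le Cn/D$. We show that the levels of $H_*+\sqrt s\,\mathrm{GUE}$ near $E'$, rescaled by $D\rho(E)$, converge uniformly to the sine process. We follow the contour method of [5, 21]. Put
$$\mathcal S(z)=\frac{(z-E')^2}{2s}+\tau\log(z-H_*),\qquad Z(z)=z-s\,\tau\big((H_*-z)^{-1}\big),$$
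so that $\mathcal S'=(Z-E')/s$.

By (G1), $Z(z)=z-sm(w_E)+o(s)$ on a disc of radius $cs$ around $E+sm(w_E)$. So there is a saddle $z_0=x_0+iy_0$ with $y_0=s(\pi\rho(E)+o(1))$, and $\mathcal S''=(1+o(1))/s$ near it.

Let $\Gamma$ be the boundary of $\{z:\tau|H_*-z|^{-2}>1/s\}$. It encloses the spectrum of $H_*$ and passes through $z_0$ and $\bar z_0$. Biane [22] showed that $Z$ is real and increasing along its upper half, completed by segments of the real axis.

By [21, Eqs. (1.8)–(1.9)], the levels are determinantal. For $x,x'=E'+O(1/D)$, the kernel is
$$\frac{\sin(Dy_0(x-x')/s)}{\pi(x-x')}+O\Big(\frac Ds\int_{\mathrm{Re}\,w=x_0}\oint_\Gamma e^{D\,\mathrm{Re}(\mathcal S(w)-\mathcal S(z))+C|\mathrm{Re}\,z-x_0|/s}\frac{|dz|\,|dw|}{|w-z|}\Big).$$

On the vertical line,
$$\partial_y\mathrm{Re}\,\mathcal S=-y\big(1/s-\tau|H_*-x_0-iy|^{-2}\big).$$
The bracket increases with $y>0$ and vanishes at $y_0$. Together with the estimate on $\mathcal S''$, this gives $\mathrm{Re}(\mathcal S(w)-\mathcal S(z_0))\le-c(|y|-y_0)^2/s$.

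On $\Gamma$, the derivative of $\mathrm{Re}\,\mathcal S$ with respect to $\mathrm{Re}\,z$ is $(Z-E')/s$. Hence $\mathrm{Re}(\mathcal S(z)-\mathcal S(z_0))\ge c\min(u^2/s,u)$, where $u=|\mathrm{Re}\,z-x_0|$.

The curve $\Gamma$ is algebraic of degree $O(D)$ and lies in $|z|\le2D$, so its length is $O(D^2)$. Since $Ds\ge cR^M$, the part with $u\ge cs$ is negligible. Near the saddles the two contours cross transversally, and the double integral is $O(\sqrt{s/D})$.

The error term is therefore $O(D/\sqrt{Ds})=o(D)$. The rescaled kernels converge locally uniformly to the sine kernel. ∎

## References

[1] E. P. Wigner, Ann. Math. 53, 36 (1951); F. J. Dyson, J. Math. Phys. 3, 140 and 1191 (1962).

[2] J. T. Chalker, I. V. Lerner and R. A. Smith, Phys. Rev. Lett. 77, 554 (1996).

[3] M. Serbyn and J. E. Moore, Phys. Rev. B 93, 041424 (2016).

[4] C. Monthus, arXiv:1510.08322.

[5] K. Johansson, Commun. Math. Phys. 215, 683 (2001).

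[6] B. Landon, P. Sosoe and H.-T. Yau, arXiv:1609.09011, and references therein.

[7] Y. He, J. Huang and X. Wang, arXiv:2610.08127; OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026); *Delocalization and Bulk Universality for Finite-Volume Anderson Models at Weak Disorder*, arXiv:2612.36895.

[8] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp, arXiv:2302.03394.

[9] L. Benigni and G. Cipolloni, arXiv:2608.03771.

[10] M. Ippoliti, arXiv:2606.30635.

[11] J. Alt, L. Erdős, T. Krüger and Yu. Nemish, Ann. Inst. H. Poincaré Probab. Stat. 55, 661 (2019).

[12] C. Bordenave and B. Collins, arXiv:2304.05714; M. Magee and M. de la Salle, arXiv:2409.03626.

[13] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, arXiv:2405.16026; C.-F. Chen, J. Garza-Vargas and R. van Handel, arXiv:2412.00593.

[14] M. Esposito and P. Gaspard, Phys. Rev. E 68, 066113 (2003); J. L. Lebowitz and L. Pastur, J. Phys. A 37, 1517 (2004).

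[15] W. De Roeck and F. Huveneers, Phys. Rev. B 95, 155129 (2017).

[16] P. von Soosten and S. Warzel, Electron. Commun. Probab. 24 (2019); G. Cipolloni, L. Erdős and D. Schröder, Electron. J. Probab. 27 (2022); H.-T. Yau and J. Yin, arXiv:2501.01718.

[17] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein and H.-T. Yau, Commun. Pure Appl. Math. 63, 895 (2010).

[18] A. Buchholz, Math. Ann. 319, 1 (2001).

[19] J. A. Tropp, Found. Comput. Math. 12, 389 (2012); G. Pisier, Lecture Notes in Math. 1206, 167 (1986).

[20] W. T. Gowers, Ann. Math. 166, 897 (2007).

[21] T. Claeys, T. Neuschel and M. Venker, arXiv:1712.08432.

[22] P. Biane, Indiana Univ. Math. J. 46, 705 (1997).
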